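# Static Batching with Uncertain Lengths: Capacity, Latency, and the Number of Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

A static batch of large language model (LLM) requests runs until its longest request finishes. Multi-bin batching reduces the resulting waste by grouping similar requests, but its existing guarantees assume exact lengths. We study a scheduler that knows only the conditional distribution of each length given the prompt. The model has one server, Poisson arrivals, uninterrupted batches of at most $B\ge2$ requests, and independent lengths bounded away from zero and infinity. The conditional distributions are otherwise arbitrary.

We find the capacity exactly. At load $1-\epsilon$, we bound the least mean latency over all policies from above and below by the same expression, up to constant factors and a rescaling of $\epsilon$ by $O(B)$. The expression is a queueing term plus the number of centers needed to quantize the predicted distributions. For a fixed predictor and batch size, the single-server heavy-traffic lower bound is attainable if and only if this number is $o(1/\epsilon)$. In that case multi-bin batching attains it. In the worst case over predictors, the optimal latency is $\exp(\Theta(\epsilon^{-1/2}))$, uniformly in $B$.

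## 1 Introduction

Batching lets an inference server decode many requests at once. Under static batching, the server stays occupied until the longest request in the batch ends. Guldogan et al. (2024) proposed *multi-bin batching*, which sorts requests into length bins and forms batches within bins. For exactly known, uniformly distributed lengths, they proved that $O(1/\epsilon)$ bins bring the throughput within $\epsilon$ of capacity.

An actual scheduler has only predictions, and the difference is large. In one of their experiments, replacing exact lengths by estimates lowers throughput from about 966 to 684 tokens per second. They leave uncertainty-aware bin assignment and the end-to-end latency–throughput tradeoff open.

Uncertainty changes which requests are similar. Take $B=2$ and four requests. Two take exactly 2 seconds, and the other two take 1 or 3 seconds with equal probability. Pairing like with like takes 4.5 seconds on average, while mixing takes 5. All four requests have the same mean, so the scheduler has to compare distributions, which form an infinite-dimensional space with no natural total order.

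We ask what throughput and latency *any* scheduler can achieve with a given predictor, and whether bins suffice to achieve them. We obtain the following answers for a single server with Poisson arrivals, independent lengths in a fixed positive bounded range, and known conditional length distributions.

- **Capacity.** The capacity is $B/m_*$, where $m_*$ is the expected maximum of $B$ independent lengths drawn for the *same* random prompt (Theorem 4.3). Binning by one upper quantile secures a fraction of it arbitrarily close to $1-1/e$, whereas binning by the mean can secure only $O(B^{-1/2})$ (Theorem 4.5).
- **Latency for every predictor.** The optimal latency is governed by a $k$-means problem for the functions $F^{B/2}$, where $F$ is the predicted distribution function. Multi-bin batching matches our lower bound for all policies, up to constant factors and an $O(B)$ rescaling of the spare capacity (Theorem 5.4). Some rescaling is necessary (Theorem 6.3).
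- **Exact heavy-traffic optimality.** We give a necessary and sufficient condition for attaining the single-server lower bound, including its constant. Whenever any policy attains that bound, multi-bin batching does (Theorem 5.5). The condition holds for a scalar estimate with independent additive noise of bounded density.
- **The worst case.** Reaching a fraction $1-\epsilon$ of capacity takes $\exp(\Theta(\epsilon^{-1/2}))$ bins in the worst case. The worst-case optimal latency has the same form. The constants depend on neither $B$ nor the dimension of the prompt (Theorems 4.4 and 6.2).

## 2 Related Work

**Batching and LLM scheduling.** Besides the throughput result above, Guldogan et al. (2024) compute latency with infinitely many servers and study prediction errors experimentally. Yang et al. (2024) analyze the delay of several batching rules that do not group by length. Yao and Zhou (2026) give offline throughput guarantees, including a version with interval predictions, in a model that can refill a running batch. Koole and Righter (2001) study structural properties and computation of optimal batchings for a finite set of random jobs when a batch lasts as long as its longest job. We know of no earlier latency characterization over all static-batching policies with general predictions.

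**Length prediction.** Mitzenmacher (2020) analyzes unbatched queues with predicted service times. Wang et al. (2026) and Zheng et al. (2026) argue that an LLM's output length should be modeled by a prompt-dependent distribution. We adopt that model.

**Matching with delays.** Tradeoffs between match quality and waiting or market thickness appear in Kanoria (2021) and Mari et al. (2022). Our lower bound on batch formation adapts the radius argument of Mari et al. We turn the radii into bins by a greedy selection in the style of Mettu and Plaxton (2003).

**Analytical tools.** The benefit of grouping like components is classical in reliability theory (Derman et al., 1972). We quantify it with an inequality of Kober (1958). Our binning loss is a Bregman clustering objective (Banerjee et al., 2005). The factor $1-1/e$ comes from a correlation-gap calculation (Agrawal et al., 2012). The workload estimates use the drift method (Kingman, 1962; Eryilmaz and Srikant, 2012).

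## 3 Problem Setup and the Batching Algorithm

**Assumption 3.1.** Requests arrive at an initially empty single server as a Poisson process of rate $\lambda$. They carry i.i.d. marks $(X_i,S_i)$, where $X_i$ is visible on arrival and $S_i\in[l_{\min},l_{\max}]$ is the length. Here $0<l_{\min}<l_{\max}<\infty$. The server runs one batch of at most $B\ge2$ requests at a time, without interruption. A batch lasts as long as its longest request, and its members leave together.

**Assumption 3.2.** The scheduler knows the *type* $F_i(t)=\Pr(S_i\le t\mid X_i)$. It learns nothing else about $S_i$ before request $i$ starts.

The variable $X$ can be the whole prompt or the output of any estimator. The estimator may be inaccurate, provided its error distribution is known. By a *predictor* we mean the joint law of $(X,S)$.

A *policy* is any nonanticipating rule for starting batches. It may randomize, idle, or run partial batches. With $N(t)$ the number of requests in the system, we define mean latency through Little's formula:
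$$T=\frac1\lambda\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EN(s)\,ds .$$

Write $\ell=l_{\max}$. The maximum of $B$ independent lengths of type $F$ has mean
$$m(F)=\int_0^\ell\big(1-F(t)^B\big)\,dt .$$
Let $v(F)$ be its variance, and put
$$m_*=\mathbb E\,m(F),\qquad \bar m=\operatorname{ess\,sup}m(F),\qquad \sigma^2=\mathbb E\,v(F)+\frac{\mathbb E\,m(F)^2}{B}.$$
We parametrize the arrival rate by
$$b=B/\lambda,\qquad \epsilon=1-m_*/b. \tag{1}$$
Let $T^*(\epsilon)$ be the infimum of $T$ over all policies.

**Definition 3.1.** The *profile* of a request is $Z=F^{B/2}$, viewed as an element of $L^2[0,\ell]$ with norm $\|\cdot\|$. The *quantization number* of the predictor is
$$\kappa(\delta)=\min\Big\{k:\ \mathbb E\min_{a\le k}\|Z-c_a\|^2\le\delta\ \text{ for some }c_1,\dots,c_k\in L^2[0,\ell]\Big\}. \tag{2}$$

We use the following consequence of the bracketing theorem for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5).

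**Fact 3.1.** There is an absolute constant $C_0$ such that, for each $\delta\in(0,1)$, some list of at most $e^{C_0/\delta}$ measurable functions $g:[0,1]\to[0,1]$ has the following property. Every nondecreasing $z:[0,1]\to[0,1]$ satisfies $g\le z$ and $\int(z-g)^2\le\delta^2$ for some $g$ in the list.

In particular, the set of all profiles is totally bounded, and $\kappa(\delta)<\infty$ for $\delta>0$.

### 3.1 Multi-Bin Batching on Distributions

> **Algorithm 1.**
> **Input:** a measurable map $A$ from types to $\{1,\dots,k\}$, and a possibly empty set of low-priority bins.
> 1. Put each arriving request in bin $A(F)$.
> 2. When a bin holds $B$ requests, move them to the service queue as one batch.
> 3. Whenever the server is free, start the oldest queued batch. Use low-priority batches only if no other batch is queued.

This is the algorithm of Guldogan et al., with sets of distributions in place of length intervals and with two priority levels. Let $T_{\rm bin}(\epsilon)$ be the infimum of $T$ over its inputs. The *nearest-center binning at accuracy $\delta$* sends each profile to the nearest of $\kappa(\delta)$ centers satisfying (2).

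## 4 Throughput Analysis

We first measure the cost of mixing types in one batch. Fill any empty slots with the dummy type $F\equiv1$, which has length zero and profile $z_\emptyset\equiv1$. The *excess* $w_\beta$ of a batch $\beta$ with types $F_1,\dots,F_B$ is its expected duration minus $\frac1B\sum_i m(F_i)$.

**Lemma 4.1.** For every batch,
$$w_\beta=\int_0^\ell\Big(\frac1B\sum_iF_i^B-\prod_iF_i\Big)dt\ \ge\ \frac1{2B(B-1)}\sum_{i\ne j}\|Z_i-Z_j\|^2, \tag{3}$$
and the integrand is nonnegative.

*Proof.* The expected duration is $\int(1-\prod_iF_i)$, which gives the equality. The $B(B-1)$ products $Z_iZ_j$ with $i\neq j$ have geometric mean $\prod_iF_i$. By the arithmetic–geometric mean inequality, pointwise in $t$,
$$\sum_{i\ne j}(Z_i-Z_j)^2\le2(B-1)\sum_iF_i^B-2B(B-1)\prod_iF_i .$$
This is Kober's inequality. Integrating it proves the lemma. ∎

For a binning $A$, let $G_a=\mathbb E[F\mid A=a]$. A batch from bin $a$ consists of $B$ independent lengths with distribution $G_a$. The saturated throughput is therefore $B/(m_*+\Delta)$, where
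$$\Delta=\mathbb E\,m(G_A)-m_*=\int_0^\ell\mathbb E\big[F^B-G_A^B\big]\,dt. \tag{4}$$
By Jensen's inequality, splitting a bin cannot increase $\Delta$.

**Lemma 4.2.**

(a) Every binning satisfies $V\le\Delta\le(B-1)V$, where $V=\mathbb E\|Z-\mathbb E[Z\mid A]\|^2$.

(b) If measurable functions $g_a:[0,\ell]\to[0,1]$ satisfy $g_A\le4Z$ almost everywhere, then $\Delta\le5\,\mathbb E\|Z-g_A\|^2$.

(c) For $0<\delta<\ell$, some binning with at most $C(\ell/\delta)^3\kappa(\delta)$ bins has $\Delta\le530\delta$. The constant $C$ is absolute.

*Proof.* Fix a bin and a point $t$, and take expectations within the bin. Write $G=\mathbb EZ^{2/B}$, $c=\mathbb EZ$ and $s=\mathbb EZ^2$. The contribution to the integrand in (4) is $s-G^B$.

(a) Jensen's inequality gives $G^B\le c^2$, which proves the lower bound. Hölder's inequality gives $c^{2(B-1)}\le G^Bs^{B-2}$. For $s>0$, Bernoulli's inequality then gives
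$$G^B\ge s(c^2/s)^{B-1}\ge s-(B-1)(s-c^2).$$
The case $s=0$ is trivial.

(b) Put $g=g_a(t)$ and $y=g^{2/B}$. By convexity,
$$G^B\ge y^B+By^{B-1}(G-y). \tag{5}$$
Hence $s-G^B\le\mathbb ED$, where $D=F^B-y^B-By^{B-1}(F-y)$. If $g=0$, then $D=Z^2$. Otherwise $u=Z/g\ge1/4$, and
$$D=g^2\big[u^2-1-B(u^{2/B}-1)\big]\le g^2\big[(u-1)^2+2(u-1-\ln u)\big]\le5(Z-g)^2 .$$
Here we used $B(u^{2/B}-1)\ge2\ln u$, and $u-1-\ln u\le2(u-1)^2$ for $u\ge1/4$.

Part (c) is proved in Appendix A.1. ∎

**Theorem 4.3 (Capacity).** Under Assumptions 3.1 and 3.2, some policy has finite mean latency if and only if
$$\lambda<\lambda_*:=B/m_* .$$
For every such $\lambda$, some multi-bin policy has finite mean latency.

*Proof.* We use two queueing lemmas from Section 5, whose proofs do not depend on this theorem. Necessity is part of Lemma 5.1. If $\lambda<\lambda_*$, Lemma 4.2(a) shows that a sufficiently accurate nearest-center binning has $m_*+\Delta<b$. Lemma 5.3(a) then gives finite latency. ∎

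Thus $1-\epsilon=\lambda/\lambda_*$ is the load. With exact lengths, $m_*=\mathbb ES$, and we recover the capacity of Guldogan et al. The next theorem replaces their bound on the number of bins.

**Theorem 4.4 (Universal bins).** There is an absolute constant $C$ with the following property. For every $B\ge2$ and $\epsilon\in(0,1)$, the types can be divided into at most
$$\Big(1+\log_2\frac{l_{\max}}{l_{\min}}\Big)\exp\big(C/\sqrt\epsilon\big)$$
bins so that $\Delta\le\epsilon m_*$ for every predictor with lengths in $[l_{\min},l_{\max}]$. The throughput is then at least $(1-\epsilon)\lambda_*$.

*Proof.* First classify types by the scale $s=2^il_{\min}$ for which $m(F)\in[s,2s)$. Fix a scale. Since $t(1-F(t)^B)\le m(F)$, we have
$$1-Z(t)\le1-Z(t)^2\le2s/t .$$
Extend $Z$ by $1$ beyond $\ell$. Let $K_0=[0,2s)$, and let $K_j=[2^js,2^{j+1}s)$ for $j\ge1$. On $K_j$ the profile takes values in $[1-h_j,1]$, where $h_j=\min(1,2^{1-j})$.

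Put $\delta=\sqrt{\epsilon/140}$ and $\delta_j=2^{j/4}\delta$. If $\delta_j<1$, apply Fact 3.1 at accuracy $\delta_j$ after rescaling $K_j\times[1-h_j,1]$ to the unit square. Otherwise use the constant function $1-h_j$. In both cases we approximate $Z$ from below on $K_j$ with squared error at most
$$|K_j|h_j^2\delta_j^2\le8s\delta^22^{-j/2}.$$

Joining the pieces gives $0\le g\le Z$ with $\|Z-g\|^2\le28\delta^2m(F)$. At each scale there are at most $\exp(\sum_jC_0/\delta_j)\le e^{7C_0/\delta}$ possibilities for $g$. Use $(s,g)$ as the bin label. Lemma 4.2(b) gives $\Delta\le140\delta^2m_*=\epsilon m_*$. ∎

Theorem 6.2 shows that the exponent $\epsilon^{-1/2}$ cannot be improved. A constant fraction of capacity needs far fewer bins, provided the right statistic is predicted.

**Theorem 4.5 (Quantile and mean binning).** Let $q(F)=\min\{t:F(t)\ge1-1/B\}$, and let $\eta>0$. For every predictor, binning $q(F)$ on a geometric grid of ratio $1+\eta$ gives throughput at least
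$$\frac{1-1/e}{1+\eta}\,\lambda_* .$$
In contrast, for every $B\ge 2$ there is a predictor with lengths in $[1,1+\sqrt B]$ for which every binning by conditional mean has throughput at most $7\lambda_*/\sqrt B$.

*Proof.* Let $\gamma=1-(1-1/B)^B\ge1-1/e$. For $t<q$ we have $1-F^B\ge\gamma$. For $t\ge q$, concavity gives $1-F^B\ge\gamma B(1-F)$. Therefore
$$m(F)\ge\gamma\Big(q+B\int_q^\infty(1-F)\Big).$$
If bin $a$ has upper endpoint $s$, then $q\le s\le(1+\eta)q$ throughout the bin. Hence
$$m(G_a)\le s+B\int_s^\infty(1-G_a)\le\frac{1+\eta}\gamma\,\mathbb E[m(F)\mid A=a].$$
Averaging over bins proves the first claim.

For the second claim, use two types of mean 2. A fraction $B^{-1/2}$ of requests have length $1+\sqrt B$ with probability $B^{-1/2}$, and length 1 otherwise. All other requests have length 2. Then $m_*\le4$. Binning by the mean produces a single bin, in which each request has length $1+\sqrt B$ with probability $1/B$. Its mean batch duration is at least $(1-1/e)\sqrt B$. ∎

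**Remark 4.1.** The binning objective can be estimated from one observed length per prompt. Define
$$L(H,s)=\int_0^\ell\Big[1-H^B-BH^{B-1}\big(\mathbf 1\{s\le t\}-H\big)\Big]dt .$$
By (5), any distribution functions $H_a$ satisfy $m_*+\Delta\le\mathbb EL(H_A,S)$, with equality for $H_a=G_a$. Minimizing this expected loss over $A$ and $H_1,\dots,H_k$ therefore maximizes the $k$-bin throughput.

## 5 Latency Analysis

A request waits both for the server and for suitable batch partners. The first two lemmas give a lower bound from each source, valid for every policy. The third analyzes Algorithm 1. Assumptions 3.1 and 3.2 hold throughout, and the three proofs are in Appendices A.2–A.4.

**Lemma 5.1.** If $\epsilon\le0$, every policy has $T=\infty$. If $0<\epsilon<1$, every policy has
$$T\ge\frac{\sigma^2}{2\bar m\epsilon}-\frac{2\ell}{1-\epsilon}.$$

**Lemma 5.2.** If a policy has mean latency $T<\infty$, then
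$$\kappa(256\,b\epsilon)\le1+1024\,T/b .$$

Lemma 5.2 extracts a small set of accurate centers from any low-latency policy, whether or not that policy uses bins.

**Lemma 5.3.** Consider a binning with $k$ bins and $\epsilon':=\epsilon-\Delta/b>0$.

(a) Algorithm 1 satisfies
$$T\le b\Big(1+\frac{k\ell}{l_{\min}}\Big)+\frac{\sigma^2+6\ell\Delta}{2l_{\min}\epsilon'} .$$

(b) Let $\epsilon\le1/2$ and $0<\eta<\bar m$. Split each bin according to whether $m(F)>\bar m-\eta$, and give low priority to the parts where this holds. Then
$$T\le\frac{\sigma^2+6\ell\Delta}{2(\bar m-\eta)\epsilon'}+C_\eta k,$$
where $C_\eta$ depends on neither $\epsilon$ nor the binning.

Together these lemmas give the main result.

**Theorem 5.4 (Latency for every predictor).** There are constants $c,C>0$, depending only on $l_{\min}$ and $l_{\max}$, such that for every predictor, every $B\ge2$ and every $\epsilon\in(0,1/2]$,
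$$c\left[\frac{\sigma^2}\epsilon+\kappa(512\,m_*\epsilon)\right]\ \le\ T^*(\epsilon)\ \le\ T_{\rm bin}(\epsilon)\ \le\ C\left[\frac{\sigma^2}\epsilon+\kappa\Big(\frac{m_*\epsilon}{2B}\Big)\right]. \tag{6}$$
The upper bound also holds with its last term replaced by $\epsilon^{-3}\kappa(m_*\epsilon/1060)$.

*Proof.* By (1), $m_*\le b\le2m_*$. Every policy has $T\ge l_{\min}$, which absorbs the additive constants in Lemmas 5.1 and 5.2. Adding those two bounds gives the left inequality.

For the right inequality, take the nearest-center binning at accuracy $m_*\epsilon/(2B)$. Lemma 4.2(a) gives $\Delta\le m_*\epsilon/2$, so $\epsilon'\ge\epsilon/2$. Now apply Lemma 5.3(a). For the final claim, use instead the binning of Lemma 4.2(c) with $\delta=m_*\epsilon/1060$. ∎

**Remark 5.1.** Comparing the two sides of (6) gives
$$T_{\rm bin}(1024B\epsilon)\le C'\,T^*(\epsilon),\qquad T_{\rm bin}(2^{20}\epsilon)\le C'\epsilon^{-3}\,T^*(\epsilon),$$
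whenever the argument of $T_{\rm bin}$ is at most $1/2$. The constant $C'$ depends only on $l_{\min}$ and $l_{\max}$.

The next theorem determines exactly when finding batch partners adds nothing to the latency at first order.

**Theorem 5.5 (Exact heavy-traffic optimality).** Fix $B\ge2$ and a predictor. The following are equivalent.

1. $\epsilon\,T^*(\epsilon)\to\sigma^2/(2\bar m)$ as $\epsilon\downarrow0$.
2. $\epsilon\,T_{\rm bin}(\epsilon)\to\sigma^2/(2\bar m)$ as $\epsilon\downarrow0$.
3. $\delta\,\kappa(\delta)\to0$ as $\delta\downarrow0$.

*Proof.* Assume statement 3, and fix $0<\eta<\min(1,\bar m)$. The nearest-center binning at accuracy $\eta m_*\epsilon/B$ has $k=o(1/\epsilon)$, $\Delta\le\eta m_*\epsilon$ and $\epsilon'\ge(1-\eta)\epsilon$. Lemma 5.3(b) gives
$$\limsup_{\epsilon\downarrow0}\epsilon\,T_{\rm bin}(\epsilon)\le\frac{\sigma^2}{2(\bar m-\eta)(1-\eta)} .$$
Letting $\eta\downarrow0$ and using Lemma 5.1 proves statement 2. Lemma 5.1 also shows that statement 2 implies statement 1. Appendix A.5 proves that statement 1 implies statement 3. ∎

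## 6 Analysis under Specific Prediction Models

### 6.1 Scalar, Exact and Histogram Predictions

**Corollary 6.1.** Fix $B\ge2$ and a predictor satisfying Assumptions 3.1 and 3.2, and let $\epsilon\downarrow0$.

(a) Suppose $S=X+\xi$, where $X$ is scalar and $\xi$ is independent of $X$ with a bounded density. Then $T^*(\epsilon)\sim T_{\rm bin}(\epsilon)\sim\sigma^2/(2\bar m\epsilon)$.

(b) Suppose $X=S$ and $S$ has a density. Then $T^*$ and $T_{\rm bin}$ are $\Theta(1/\epsilon)$, but $\limsup\epsilon T^*(\epsilon)>\sigma^2/(2\bar m)$.

(c) Suppose $S$ takes $d+1$ fixed values, and its conditional probability vector has a density on the $d$-dimensional simplex. Then $T^*$ and $T_{\rm bin}$ are $\Theta(\epsilon^{-\max(1,d/2)})$. The limit in Theorem 5.5 holds exactly when $d=1$.

*Proof.* By Theorems 5.4 and 5.5, it suffices to estimate $\kappa$.

In (a), $X$ is bounded and $Z$ is a Lipschitz function of $X$. An equally spaced grid gives $\kappa(\delta)=O(\delta^{-1/2})$.

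In (b), $\|Z-Z'\|^2=|S-S'|$, so a grid gives $\kappa(\delta)=O(1/\delta)$. In (c), $Z$ has a density on a bounded part of a $d$-dimensional affine space, so a grid gives $\kappa(\delta)=O(\delta^{-d/2})$.

For the matching lower bounds, $k$ balls of radius $r$ cover Lebesgue measure at most $4kr^2$ of the lengths in (b), and $O(kr^d)$ of the affine space in (c). By absolute continuity, they miss at least half the probability when this measure is below a fixed constant. The mean squared error is then at least $r^2/2$. This gives $\kappa(\delta)=\Omega(1/\delta)$ and $\kappa(\delta)=\Omega(\delta^{-d/2})$, respectively. ∎

Each load is measured against that predictor's own capacity. Parts (a) and (b) therefore do not say that noise helps at a fixed arrival rate.

### 6.2 Worst-Case Predictions

Divide $[l_{\min},l_{\max})$ into $d$ equal intervals, and write $D=l_{\max}-l_{\min}$. Let $\chi$ be uniform on $\{-1,1\}^d$. The *cube predictor* has profile
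$$Z(t)=\frac{2j-1+\chi_j}{2d}\quad\text{on the $j$th interval},$$
with $Z=0$ before $l_{\min}$ and $Z(\ell)=1$. This function is nondecreasing, so $F=Z^{2/B}$ is a valid type.

For any binning with $k$ bins, Pinsker's inequality and independence of the coordinates give
$$\tfrac12\sum_j\mathbb E\big(\mathbb E[\chi_j\mid A]\big)^2\le\sum_jI(\chi_j;A)\le I(\chi;A)\le\ln k ,$$
where $I$ denotes mutual information. By Lemma 4.2(a),
$$\Delta\ge V\ge\frac{D\,(d-2\ln k)}{4d^3}. \tag{7}$$
Applying this to a nearest-center binning shows that $\kappa(D/(8d^2))\ge e^{d/4}$.

**Theorem 6.2.** There are $c,C,\epsilon_0>0$, depending only on $l_{\min}$ and $l_{\max}$, such that for all $B\ge2$ and $0<\epsilon\le\epsilon_0$,
$$e^{c/\sqrt\epsilon}\le\sup T^*(\epsilon)\le\sup T_{\rm bin}(\epsilon)\le e^{C/\sqrt\epsilon}.$$
The suprema are over predictors. The same bounds hold for the worst-case number of bins needed to reach throughput $(1-\epsilon)\lambda_*$.

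*Proof.* The upper bounds follow from Theorem 4.4 at accuracy $\epsilon/2$, Lemma 5.3(a), and $\sigma^2\le\ell^2$.

For the lower bounds, take the cube predictor with $d=\lfloor(D/(4096\,\ell\epsilon))^{1/2}\rfloor$. Then $512m_*\epsilon\le D/(8d^2)$, so (6) gives $T^*=\Omega(e^{d/4})$. Throughput $(1-\epsilon)\lambda_*$ requires $\Delta\le2\ell\epsilon\le D/(8d^2)$, and (7) then forces $k\ge e^{d/4}$. ∎

### 6.3 A Limitation of Fixed Bins

Remark 5.1 gives multi-bin batching more spare capacity than its competitor. Without some such allowance, the comparison can fail by an exponential factor.

**Theorem 6.3.** Let $B=2$ and $[l_{\min},l_{\max}]=[1,2]$. For the $d$-dimensional cube predictor, there is $\epsilon_d=\Theta(d^{-2})$ such that, as $d\to\infty$,
$$T^*(\epsilon_d)=O(\epsilon_d^{-5/4}),\qquad T_{\rm bin}(\epsilon_d)\ge\exp\big(\Omega(\epsilon_d^{-1/4})\big).$$

*Proof.* Choose $\lambda$ so that $b=m_*+(d-\sqrt d/8)/(4d^3)$. Then $\epsilon_d=\Theta(d^{-2})$.

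A multi-bin policy with finite latency must have $m_*+\Delta\le b$. By (7), it has $k\ge e^{\sqrt d/16}$ bins of positive probability. In the long run, each of them holds an unpaired request half the time. Hence $T\ge k/(2\lambda)$.

For the other bound, collect consecutive arrivals in groups of four, with sign vectors $\chi^1,\dots,\chi^4$. A pair has excess $(d-\langle\chi,\chi'\rangle)/(4d^3)$. Use the better of the pairings $\{12,34\}$ and $\{13,24\}$. Their sums of inner products have mean zero and differ by
$$Y=\langle\chi^1-\chi^4,\chi^2-\chi^3\rangle .$$
We have $\mathbb EY^2=4d$ and $\mathbb EY^4\le64d^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt d$. The mean service time of a group is therefore at most
$$2m_*+\frac{2d-\sqrt d/2}{4d^3}=2b-\frac{d^{-5/2}}{16}.$$

Served in order, the groups form a GI/GI/1 queue with mean interarrival time $2b$. Kingman's (1962) inequality bounds its mean wait by the sum of the interarrival and service variances, divided by twice the difference of their means. This is $O(d^{5/2})$. Forming and serving a group add $O(1)$. ∎

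## 7 Conclusion

In the static-batching model with known conditional length distributions, the capacity is that of batching identical prompts. The latency needed to approach it is controlled by the quantization of the profiles $F^{B/2}$. Multi-bin batching is asymptotically optimal when $\kappa(\delta)=o(1/\delta)$, and it is within a constant factor of optimal for every predictor after the spare capacity is rescaled by $O(B)$.

We have not determined the exact latency constant when $\delta\kappa(\delta)$ does not vanish, or the best dependence on $B$ in (6). Other open directions are learning the conditional distributions online and allowing running batches to be interrupted.

## A Appendix

### A.1 Proof of Lemma 4.2(c)

Start from the nearest-center binning at accuracy $\delta$. Fix a bin, and let $c$ be its mean profile, which is nondecreasing. For a profile $Z$ in the bin, put $\rho=\|Z-c\|^2$. Averaged over all bins, $\mathbb E\rho\le\delta$. We refine the bin by recording a small set that contains $\{Z<c/4\}$.

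Let $L=\lceil\log_4(\ell/\delta)\rceil$, and define the intervals
$$I_j=\{t:2^{-j-1}<c(t)\le2^{-j}\},\qquad 0\le j<L .$$
The set $I_j\cap\{Z<2^{-j-2}\}$ contains $I_j\cap\{Z<c/4\}$. It is an initial segment of $I_j$, of length $s_j$, say. On this segment $c-Z>2^{-j-2}$, so $\sum_j4^{-j}s_j\le16\rho$.

Let $u$ be the least of $\delta,2\delta,4\delta,\dots$ that is at least $\rho$. Then $u\le2\rho+\delta$, and $u$ takes at most $2L+1$ values. Put $n_j=\lceil4^{-j}s_jL/u\rceil$, so that $\sum_jn_j\le17L$. Refine the bin by the label $(u,n_0,\dots,n_{L-1})$. The number of labels is at most
$$(2L+1)\binom{18L}{L}\le(2L+1)49^L\le C(\ell/\delta)^3 .$$

Let $E$ consist of $\{c\le2^{-L}\}$ and, for each $j$, the initial segment of $I_j$ of length $\min(|I_j|,4^jn_ju/L)$. The label determines $E$, and $\int_Ec^2\le\delta+17u$. The function $g=c\,\mathbf 1_{E^c}$ satisfies $g\le4Z$ almost everywhere. Moreover,
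$$\|Z-g\|^2\le2\rho+2\int_Ec^2\le70\rho+36\delta .$$
Part (b) now gives $\Delta\le5\cdot106\,\delta=530\delta$. ∎

### A.2 Proof of Lemma 5.1

Let $R(t)$ be the remaining duration of the running batch, and define the workload
$$W(t)=R(t)+\frac1B\sum_{i\text{ waiting}}m(F_i).$$
Then $W\le\ell N$ and $W\le\ell+\bar mN/B$. Include in the history the lengths of all requests that have started. Given this history, the waiting requests have independent lengths with distributions $F_i$.

The workload falls at unit rate while the server is busy, and jumps by $m(F)/B$ at an arrival. When a batch $\beta$ of duration $M_\beta$ starts, the workload jumps from a value $W_\beta$ by
$$J_\beta=M_\beta-\frac1B\sum_{i\in\beta}m(F_i).$$
We have $|J_\beta|\le\ell$, and its conditional mean is $w_\beta\ge0$. Below, sums run over batches started by time $t$, and time integrals run over $[0,t]$. Since $\lambda m_*/B=1-\epsilon$,
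$$\mathbb EW(t)=-\epsilon t+\mathbb E\int\mathbf 1\{\text{idle}\}+\mathbb E\sum_\beta w_\beta. \tag{8}$$
If $\epsilon<0$, then $\mathbb EN(t)$ grows linearly, and $T=\infty$.

Now suppose $\epsilon\ge0$ and $T<\infty$. There are times $t_n\to\infty$ along which $\mathbb EN(t_n)$ is bounded. For a cumulative quantity $Q(t)$, write $\langle Q\rangle=\limsup_n\mathbb EQ(t_n)/t_n$. By (8),
$$\Big\langle\sum_\beta w_\beta\Big\rangle\le\epsilon. \tag{9}$$

**Variance of a batch.** The pointwise inequality in Lemma 4.1 shows that the conditional second moment of $M_\beta$ satisfies
$$\int_0^\ell2s\Big(1-\prod_iF_i(s)\Big)ds\ \ge\ \frac1B\sum_i\big(v(F_i)+m(F_i)^2\big).$$
Expanding $J_\beta^2$ and applying Jensen's inequality gives
$$\mathbb E[J_\beta^2\mid\text{history}]\ge\frac1B\sum_{i\in\beta}v(F_i)-2\ell w_\beta .$$
All but at most $N(t)$ arrivals have started by time $t$. With (9), this yields
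$$\liminf_n\frac1{t_n}\mathbb E\sum_\beta J_\beta^2\ge\frac{\mathbb Ev(F)}b-2\ell\epsilon. \tag{10}$$

**A truncated quadratic.** For $a\ge\ell$, define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=\min(y,a)$. If $y,y+z\ge0$ and $|z|\le\ell$, then
$$\varphi(y+z)-\varphi(y)\ge\varphi'(y)z+\tfrac12z^2\mathbf 1\{y\le a-\ell\}.$$
Summing the changes of $\varphi(W)$ and taking expectations gives
$$\begin{aligned}\mathbb E\varphi(W(t))\ge{}&-\epsilon\,\mathbb E\int\varphi'(W)+\frac{\mathbb Em(F)^2}{2bB}\,\mathbb E\int\mathbf 1\{W\le a-\ell\}\\&+\mathbb E\sum_\beta\Big[\varphi'(W_\beta)w_\beta+\tfrac12J_\beta^2\mathbf 1\{W_\beta\le a-\ell\}\Big].\end{aligned}\tag{11}$$
The left side is at most $a\ell\,\mathbb EN(t)$, so it is bounded along $t_n$.

Fix $x\ge0$. Taking $a=x+\ell$ and dropping the sum gives an estimate needed in Appendix A.5:
$$\Big\langle\int\mathbf 1\{W\le x\}\Big\rangle\le\frac{2bB\,\epsilon\,(x+\ell)}{l_{\min}^2}. \tag{12}$$

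Next let $a\to\infty$. Since $\langle\int W\rangle\le\ell+\bar mT/b$, Markov's inequality gives $\langle\int\mathbf 1\{W>a-3\ell\}\rangle\to0$. A batch with $W_\beta>a-\ell$ keeps $W$ above $a-3\ell$ throughout its service, which lasts at least $l_{\min}$. Hence $\langle\sum_\beta\mathbf 1\{W_\beta>a-\ell\}\rangle\to0$ as well. Both indicators in (11) can therefore be removed in the limit. Using (10) and $\varphi'(W)\le W$, we obtain
$$\frac{\sigma^2}{2b}+x\Big\langle\sum_\beta w_\beta\mathbf 1\{W_\beta\ge x\}\Big\rangle\le\epsilon\Big(\frac{\bar mT}b+2\ell\Big). \tag{13}$$

For $\epsilon=0$ this contradicts $\sigma^2>0$. For $\epsilon>0$, take $x=0$ and use $b/\bar m\le1/(1-\epsilon)$. ∎

### A.3 Proof of Lemma 5.2

Let $\mu$ be the law of $Z$. Fix $\tau>0$ and a finite set $\mathcal O\subset L^2[0,\ell]$ containing $z_\emptyset$. Put $\theta=(B-1)/(8\lambda\tau)$. For a profile $z$, let $U(z,r)$ be the closed ball of radius $r$ in the set of profiles. Define
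$$r(z)=\min\{r>0:r^2\mu(U(z,r))\ge\theta\},\qquad h(z)=\min\{r(z),\operatorname{dist}(z,\mathcal O)\}.$$
The first minimum exists by right continuity. The function $r$ is 1-Lipschitz and lies between $\sqrt\theta$ and $\max(\sqrt\theta,\sqrt\ell)$. Also $h^2\le\ell$.

**Step 1: from radii to centers.** We claim that, for every $H>0$ with $H\ge\mathbb Eh(Z)^2$,
$$\kappa(16H)\le|\mathcal O|+4H/\theta. \tag{14}$$

Say that $z$ has level $j\in\mathbb Z$ if $2^{j-1}<r(z)\le2^j$. Begin with the centers $\mathcal O$, and process the finitely many levels in increasing order. At level $j$, keep adding level-$j$ profiles whose distance from all current centers exceeds $2^{j+1}$, until none remains. The balls $U(z,r(z))$ around the added centers are disjoint.

Suppose $z$ is added at level $j$ and $y\in U(z,r(z))$. Then $\operatorname{dist}(y,\mathcal O)>2^j$. Also $r(y)>2^{j-1}$. Otherwise $y$ would already be within $2^j$ of a center, which would put $z$ within $2^{j+1}$ of that center. Thus $h(y)\ge r(z)/2$, and
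$$\theta\le r(z)^2\mu\big(U(z,r(z))\big)\le4\int_{U(z,r(z))}h^2\,d\mu .$$
By disjointness, at most $4H/\theta$ centers are added. In particular, the procedure terminates. At the end, every profile $z$ is within $\min\{4r(z),\operatorname{dist}(z,\mathcal O)\}\le4h(z)$ of a center. This proves (14).

**Step 2: few nearby requests.** Let request $i$ arrive at time $a_i$, and write $h_i=h(Z_i)$. Call $j\ne i$ a *neighbor* of $i$ if
$$\|Z_j-Z_i\|<h_i\quad\text{and}\quad|a_j-a_i|\le\tau h_i^2 .$$
Given a request at $(a_i,Z_i)$, the other requests still form the same marked Poisson process. The expected number of its neighbors is at most
$$2\lambda\tau h_i^2\,\mu\{y:\|y-Z_i\|<h_i\}\le2\lambda\tau\theta=(B-1)/4 .$$
The inequality follows from the definition of $r$ by letting the radius increase to $h_i$.

Call $i$ *isolated* if it has fewer than $(B-1)/2$ neighbors. By Markov's inequality, a request is isolated with probability at least $1/2$, whatever its time and profile.

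**Step 3: the cost of an isolated request.** In the batch of an isolated request $i$, at least $(B-1)/2$ other slots are empty or hold non-neighbors. Each such slot $j$ satisfies
$$\|Z_i-Z_j\|^2+|a_i-a_j|/\tau\ge h_i^2,$$
where the time term is omitted for empty slots.

Let $d_i$ be the time request $i$ waits before service. Members of one batch satisfy $|a_i-a_j|\le d_i+d_j$. Summing over ordered pairs and using (3) gives
$$\sum_{i\in\beta,\ i\text{ isolated}}h_i^2\le4Bw_\beta+\frac4\tau\sum_{i\in\beta}d_i. \tag{15}$$

Sum (15) over the batches started by $t_n$. Their total waiting time is at most $\int_0^{t_n}N$. Requests that have arrived but not started contribute at most $\ell N(t_n)$ to $\sum_ih_i^2$. Step 2 and (9) therefore give
$$\tfrac12\lambda\,\mathbb Eh(Z)^2\le4B\epsilon+4\lambda T/\tau .$$

Lemma 5.1 gives $\epsilon>0$. Choose $\mathcal O=\{z_\emptyset\}$ and $\tau=T/(b\epsilon)$. Then $\mathbb Eh(Z)^2\le16b\epsilon$ and $\theta\ge b^2\epsilon/(16T)$. Applying (14) with $H=16b\epsilon$ proves the lemma. ∎

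### A.4 Proof of Lemma 5.3

Algorithm 1 depends on types only through bin labels. We may therefore omit the types from the history and treat each request as having type $G_A$. Define $W$ as in Appendix A.2 for these types. Every batch then has zero excess, and (8) holds with $\epsilon'$ in place of $\epsilon$. Put
$$\sigma_A^2=\mathbb Ev(G_A)+\mathbb Em(G_A)^2/B .$$

**Comparing variances.** We claim that $\sigma_A^2\le\sigma^2+6\ell\Delta$. Write $m_2(F)=\int_0^\ell2t(1-F^B)\,dt$, so that
$$\sigma^2=\mathbb Em_2(F)-(1-1/B)\,\mathbb Em(F)^2 .$$
The integrand in (4) is nonnegative, so $\mathbb Em_2(G_A)-\mathbb Em_2(F)\le2\ell\Delta$.

Next, $m(G_A)\ge\mathbb E[m(F)\mid A]$. The map $z\mapsto\int(1-z^2)$ is $2\sqrt\ell$-Lipschitz on $[0,1]$-valued functions. Hence
$$\mathbb Em(F)^2-\mathbb Em(G_A)^2\le\mathbb E\operatorname{Var}(m(F)\mid A)\le4\ell V\le4\ell\Delta .$$
The two estimates prove the claim.

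**Part (a).** Summing the changes of $W^2/2$ gives
$$\tfrac12\mathbb EW(t)^2\le-\epsilon'\,\mathbb E\int W+\mathbb E\int W\mathbf 1\{\text{idle}\}+\frac{\sigma_A^2t}{2b}. \tag{16}$$
When the server is idle, each bin holds fewer than $B$ requests, so $W\le k\ell$. By (8), the expected idle time is $\epsilon't+\mathbb EW(t)$. Since $k\ell y-y^2/2\le(k\ell)^2/2$ for all $y$,
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int W\le k\ell+\frac{\sigma^2+6\ell\Delta}{2b\epsilon'}. \tag{17}$$
Part (a) follows from $N\le B+BW/l_{\min}$.

**Part (b).** Splitting the bins does not increase $\Delta$, so (17) holds with $2k$ in place of $k$. Let $p=\Pr(m(F)>\bar m-\eta)>0$. Let $W_1$ be the part of $W$ due to high-priority requests, including $R$ when one of their batches is running. The total load is below 1, so their load is at most $1-pl_{\min}/b$.

Suppose no high-priority batch is running at time $s$. At some moment in $[s-\ell,s]$, no such batch was queued or running. We can take $s$ itself if the server is idle, and the start of the current batch otherwise. Thus $W_1(s)$ is at most $2k\ell$ plus $\ell/B$ times the number of arrivals in $(s-\ell,s]$. This bound has mean at most $2k\ell+\ell^2/b$.

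The calculation in (16), applied to $W_1$, now gives
$$0\le-\frac{pl_{\min}}b\,\mathbb E\int W_1+\Big(2k\ell+\frac{3\ell^2}{2b}\Big)t .$$
As $l_{\min}\le b\le2\ell$, the time average of $\mathbb EW_1$ is $O(k/p)$. Every low-priority bin has $m(G_a)\ge\bar m-\eta$. Therefore
$$N\le B+\frac{BW}{\bar m-\eta}+\frac{BW_1}{l_{\min}},$$
and (17) proves part (b). ∎

### A.5 Proof of Necessity in Theorem 5.5

Assume statement 1, and choose policies with $\epsilon T\to\sigma^2/(2\bar m)$. Constants below may depend on $B$ and the predictor, but not on $\epsilon$ or on the parameter $\gamma$ introduced later. We show that such policies incur almost no excess while the workload is large, and then repeat the argument of Appendix A.3 for those periods.

**The workload is usually large.** By (12), there is $\alpha>0$ such that $x=\alpha/\epsilon$ satisfies $\langle\int\mathbf 1\{W\le2x\}\rangle\le1/8$ for all small $\epsilon$. By (13) and the choice of policies,
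$$\omega:=\Big\langle\sum_\beta w_\beta\mathbf 1\{W_\beta\ge x\}\Big\rangle=o(\epsilon).$$

**It stays large for a long time.** After an arrival at time $a_i$,
$$W(a_i+s)\ge W(a_i-)-\epsilon s+Y(s).$$
Here $Y$ is the martingale formed by the compensated later arrivals and the increments $J_\beta-w_\beta$. At most $1+s/l_{\min}$ batches start within time $s$. So $\mathbb EY(s)^2\le C(1+s)$, conditionally on the history up to and including the arrival.

Take $u=\alpha'/\epsilon^2$, where $\alpha'\in(0,\alpha/2]$ is a sufficiently small constant. Then $\epsilon u\le x/2$. For small $\epsilon$, Doob's inequality shows that $\inf_{s\le u}Y(s)<-x/2$ has conditional probability at most $1/8$.

**Extracting centers.** Fix $\gamma>0$. By total boundedness, choose a finite set $\mathcal O\ni z_\emptyset$ that has a point within $\sqrt\gamma$ of every profile. Use the definitions of Appendix A.3 with this set and $\tau=u/\gamma$. Then $h^2\le\gamma$ and $\theta\ge c\gamma\epsilon^2$.

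Call request $i$ *good* if it is isolated, $W(a_i-)>2x$, and $W\ge x$ throughout $[a_i,a_i+u]$. An arriving profile is independent of the preceding workload, and Poisson arrivals see time averages. The three conditions thus discard at most the fractions $1/2$, $1/8$ and $1/8$ of the expected total weight $\sum_ih_i^2$. Hence
$$\liminf_n\frac1{t_n}\,\mathbb E\sum_{a_i\le t_n,\ i\text{ good}}h_i^2\ \ge\ \tfrac14\lambda\,\mathbb Eh(Z)^2 .$$

For batches with $W_\beta\ge x$, apply (15). In any other batch, each good request has waited longer than $u$, so $h_i^2\le\gamma\le d_i/\tau$. Summing over batches as before gives
$$\mathbb Eh(Z)^2\le16b\,\omega+16\gamma T/u\le C_1\gamma\epsilon$$
for all sufficiently small $\epsilon$, depending on $\gamma$. By (14),
$$\kappa(16C_1\gamma\epsilon)\le|\mathcal O|+C_2/\epsilon .$$
The set $\mathcal O$ does not depend on $\epsilon$. It follows that $\limsup_{\delta\downarrow0}\delta\kappa(\delta)\le16C_1C_2\gamma$. Since $\gamma>0$ was arbitrary, $\delta\kappa(\delta)\to0$. ∎
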